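# Exploiting Treewidth and Polymorphisms for Projected Counting: Truncated Inclusion–Exclusion and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected model counting (PMC) asks how many assignments to a set of projection variables extend to a model. The known exact algorithms for the general problem are double exponential in the treewidth $k$. We give a deterministic algorithm with runtime $2^{O(k^2d\log d)}\cdot\|F\|^{O(1)}$ for instances $F$ of domain size $d$ that have *Taylor fibers*. This means that the sets of extensions of the projected assignments are all closed under one idempotent cyclic operation, applied coordinatewise. The algorithm does not need to know the operation. It rests on a new identity: for sets closed under such an operation, inclusion–exclusion over the exponentially many rows of a bag is exact with terms of only $O(kd)$ rows.

We obtain a dichotomy for all finite constraint languages over finite domains. With an idempotent cyclic polymorphism, PMC takes time $2^{O(k^2)}\cdot\|F\|^{O(1)}$. Without one, time $2^{2^{o(k)}}\cdot\|F\|^{O(1)}$ is impossible unless $n$-variable 3-SAT is solvable in time $2^{n^{o(1)}}$. For one five-element language of the first kind, $k^2$ cannot be lowered to $k^{2-\varepsilon}$ unless #3-SAT is solvable in time $2^{O(n^{1-\varepsilon/2})}$.

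## 1 Introduction

Encodings of counting problems often contain auxiliary variables whose values should not be counted. *Projected model counting* (PMC) accounts for this by identifying models that agree on a given set of projection variables. Fichte, Hecher, Morak, and Woltran [16] solve PMC in time double exponential in the *treewidth* of the primal graph; see also [13, 15]. Their dynamic program stores a counter for each set of rows of a bag that agree on the projection variables, and it combines these counters by inclusion–exclusion. From a result of Lampis and Mitsou [20] they derive a matching lower bound under the exponential time hypothesis (ETH). Randomized approximation escapes this bound [1].

Exact counting without projection is only single exponential, so it is natural to ask which instances need the second exponential. Restrictions on constraints are usually described by the operations that preserve them. For Boolean languages, the classical complexity of PMC is known in these terms [5]. For languages with *few subpowers* [6], only $2^{\mathrm{poly}(k)}$ sets of rows can occur, and one can list them. Already Horn clauses, however, produce double exponentially many sets. We show that the relevant condition is much weaker. It is the *Taylor* condition, which also separates the polynomial from the NP-complete constraint satisfaction problems with constants [24].

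**New Contributions.**

1. We prove that *inclusion–exclusion can be truncated without error* on sets closed under an idempotent cyclic operation. For $n$ coordinates with at most $d$ values each, terms with $3n(d-1)+2$ tuples suffice (Theorem 1). This is optimal up to a factor of three.
2. We derive an *algorithm with runtime $2^{O(k^2d\log d)}\cdot\|F\|^{O(1)}$* for instances with Taylor fibers (Theorem 2). The assumption concerns only the set of models, and the individual constraints may be arbitrary.
3. We obtain a *dichotomy for every finite constraint language*, assuming that 3-SAT has no $2^{n^{o(1)}}$ algorithm (Corollary 1). We also show that the power of $k$ in our bound is optimal, assuming that #3-SAT has no $2^{O(n^{1-\varepsilon})}$ algorithm for any $\varepsilon>0$ (Theorem 4).

Both assumptions follow from ETH. We avoid assuming ETH itself, since a recent preprint [26] announces a refutation of its counting version. The runtime announced there, $2^{O(m/\sqrt{\log m})}$ for $m$ constraints of bounded arity and domain size, is compatible with both assumptions.

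Our algorithm shrinks tables by Gaussian elimination, as in the rank-based approach [8]. The use of Möbius functions for intersection problems goes back to Lovász and Saks [21], and the use of contractible complexes to shorten inclusion–exclusion to Naiman and Wynn [22]. The algebraic part builds on absorption theory [2, 3] and adapts ideas from [4, 10, 19, 25], which we credit where they are used.

## 2 Preliminaries

We write $[\psi]$ for the truth value, 0 or 1, of a statement $\psi$.

**Projected Model Counting.** A *formula* $F$ consists of variables $x$, each with a nonempty domain $D_x$ of size at most $d$ (where $d\ge2$), and constraints with nonempty scopes. Constraints may be given in any form that can be evaluated in polynomial time, such as clauses or tables. The size of $F$ is $\|F\|$. A *model* is an assignment that satisfies all constraints.

An *instance* is a pair $(F,P)$, where $P$ is a set of *projection variables*. The other variables are *hidden*. The *fiber* of an assignment $\alpha$ to $P$ is the set of assignments to the hidden variables that complete $\alpha$ to a model. PMC asks for the number of $\alpha$ with nonempty fiber. For a finite set $\Gamma$ of relations on a finite set $D$, called a *language*, $\mathrm{PMC}(\Gamma)$ is the restriction to constraints from $\Gamma$.

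**Operations.** An operation $w$ of arity $\ell\ge2$ is *cyclic* if
$$w(x,\dots,x)=x\quad\text{and}\quad w(x_1,\dots,x_\ell)=w(x_2,\dots,x_\ell,x_1).$$
So our cyclic operations are always idempotent. Operations act on tuples coordinatewise. A *polymorphism* of $\Gamma$ is an operation under which all relations of $\Gamma$ are closed. We call $\Gamma$ *Taylor* if it has a cyclic polymorphism. By [3], this is equivalent to having an idempotent Taylor polymorphism in the usual sense.

**Definition 1.** An instance has *Taylor fibers* if there are cyclic operations $w_y$ on $D_y$ of a common arity, one for each hidden variable $y$, under whose coordinatewise action every fiber is closed.

**Example 1.** Let $F=(\neg p_1\vee a)\wedge(\neg p_2\vee\neg a\vee b)\wedge(\neg p_3\vee\neg b)$ and $P=\{p_1,p_2,p_3\}$. The projected count is 7. Every fiber is closed under $\wedge$.

More generally, a CNF instance has Taylor fibers if deleting the literals over $P$ leaves a renamable Horn formula or a 2-CNF. So does every instance whose fibers are affine spaces over $\mathbb F_2$, and every instance over a Taylor language.

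**Tree Decompositions and Treewidth.** In the *primal graph* of $F$, two variables are adjacent if they share a constraint. A *tree decomposition* (TD) is a rooted tree with a *bag* $\chi(t)$ of variables at each node $t$. Every scope lies in some bag, and the nodes containing any given variable form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width. We use *nice* TDs. Their root and leaf bags are empty, and each inner node introduces a variable, removes a variable, or joins two children with the same bag as itself.

## 3 Dynamic Programming on TDs for Projection

We first set up a dynamic program whose tables may be large. All counters are taken modulo a prime $\pi$.

Let $V_t$ be the union of the bags at and below a node $t$. Let $F_{\le t}$ consist of the constraints whose scope lies in one of these bags. A *row* is an assignment to $\chi(t)$. An *inner assignment* $\alpha$ assigns $P\cap V_t$, and an *outer assignment* $\gamma$ assigns $P\setminus(V_t\setminus\chi(t))$.

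Let $R_t(\alpha)$ be the set of rows that extend to an assignment to $V_t$ which agrees with $\alpha$ and satisfies $F_{\le t}$. Put $e_t(\alpha,\gamma)=1$ if $\alpha$ and $\gamma$ agree on $P\cap\chi(t)$ and $\alpha\cup\gamma$ has a nonempty fiber. Otherwise put $e_t(\alpha,\gamma)=0$.

**Definition 2.** A *table* at $t$ is a list $\tau$ of pairs $\langle\alpha,c\rangle$, where $\alpha$ is an inner assignment and $c\in\mathbb F_\pi$. Each pair is stored together with $R_t(\alpha)$. The table is *correct* if, for every outer assignment $\gamma$,
$$\sum_{\langle\alpha,c\rangle\in\tau}c\cdot e_t(\alpha,\gamma)\equiv\sum_{\text{all inner }\alpha}e_t(\alpha,\gamma)\pmod\pi.$$

> **Listing 1: Computing the table at $t$ from its children's tables.**
>
> - *Leaf:* output $\langle\emptyset,1\rangle$, with the set containing the empty row.
> - *Introduce $x$:* if $x\in P$, replace each $\langle\alpha,c\rangle$ by the pairs $\langle\alpha\cup\{x\mapsto a\},c\rangle$ for $a\in D_x$, and extend the stored rows by $a$. If $x$ is hidden, extend the stored rows by all values. In both cases, discard rows that violate a constraint inside the bag.
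> - *Remove $x$:* keep all pairs and delete $x$ from the stored rows.
> - *Join:* for all $\langle\alpha',c'\rangle$ and $\langle\alpha'',c''\rangle$ from the two tables that agree on the bag, output $\langle\alpha'\cup\alpha'',c'c''\rangle$, with the intersection of the two stored sets.

**Lemma 1.** *Listing 1 turns correct tables into a correct table. In a correct root table, the counters of the pairs with nonempty stored set add up to the projected count modulo $\pi$.*

*Proof.* The stored sets are updated as in the usual dynamic program for satisfiability, so they equal $R_t(\alpha)$. The claims on leaves and the root are immediate.

Let $t'$ be a child of $t$. Introducing or removing a hidden variable leaves $e$ unchanged. If $x\in P$ is introduced, then $\sum_a e_t(\alpha\cup\{x\mapsto a\},\gamma)=e_{t'}(\alpha,\gamma)$. If $x\in P$ is removed, then $e_t(\alpha,\gamma)=\sum_a e_{t'}(\alpha,\gamma\cup\{x\mapsto a\})$. Both identities transfer correctness.

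At a join, fix $\gamma$. Only assignments $\alpha''$ that agree with $\gamma$ contribute, and for each of them the contribution of $\alpha'$ is $e_{t'}(\alpha',\alpha''\cup\gamma)$. Hence the sum does not change if we replace the first table by the list of all pairs $\langle\alpha',1\rangle$. The same then applies to the second table. ∎

## 4 Counting Projected Models by Truncated Inclusion–Exclusion

The following numbers play the role of the intersection projected model counts of [16].

**Definition 3.** The *overlap count* of a nonempty set $T$ of rows in a table $\tau$ is
$$\mathrm{ov}_\tau(T)=\sum_{\langle\alpha,c\rangle\in\tau}c\cdot[T\subseteq R_t(\alpha)].$$

Ordinary inclusion–exclusion says that $[Q\ne\emptyset]=\sum_{\emptyset\ne T\subseteq Q}(-1)^{|T|-1}$. It therefore needs overlap counts of sets of every size. Our central result, proved in Section 6, is that small sets suffice when $Q$ is closed.

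**Theorem 1.** *Let $D_1,\dots,D_n$ be nonempty finite sets with cyclic operations of a common arity, and let $\Delta=\sum_i(|D_i|-1)$. There are integers $c_T$ such that every closed set $Q\subseteq D_1\times\dots\times D_n$ satisfies*
$$[Q\neq\emptyset]=\sum_{T\subseteq Q,\ 1\le|T|\le3\Delta+2}c_T.$$

**Example 2.** For the operation $\wedge$, take $c_T=(-1)^{|T|-1}$ if $T$ is a chain and $c_T=0$ otherwise. In Example 1, consider the bag $\{a,b\}$ after the first two clauses. The four assignments to $p_1,p_2$ give the sets $\{00,01,10,11\}$, $\{10,11\}$, $\{00,01,11\}$, and $\{11\}$. For $p_3=1$, the last clause allows the rows $00$ and $10$. Accordingly, there are $\mathrm{ov}(\{00\})+\mathrm{ov}(\{10\})-\mathrm{ov}(\{00,10\})=2+2-1=3$ projected models with $p_3=1$.

The algorithm never computes the coefficients $c_T$. It only preserves the overlap counts of small sets. Let $b$ be the largest bag size and $r=3b(d-1)+2$. Let $M\le(d^b+1)^r$ bound the number of sets of at most $r$ rows of a bag.

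> **Listing 2: Algorithm TRUNC.**
>
> For each of the first $\lceil|P|\log_2d\rceil+1$ primes $\pi$, visit the nodes in post-order. At each node $t$:
>
> 1. Compute a table $\tau$ by Listing 1.
> 2. For each pair of $\tau$, form the vector $v_\alpha=([T\subseteq R_t(\alpha)])_{1\le|T|\le r}$ over $\mathbb F_\pi$.
> 3. Select a basis among these vectors and express $\sum_{\langle\alpha,c\rangle\in\tau}c\,v_\alpha$ in it. Keep only the selected assignments, with the resulting coefficients as counters.
>
> Combine the answers at the root by Chinese remaindering.

**Lemma 2.** *If the instance has Taylor fibers, then Step 3 preserves correctness.*

*Proof.* Equip the domains of the projection variables with any cyclic operations of the right arity, for example minimum operations. Fix an outer assignment $\gamma$. Let $O$ be the set of rows that extend to the variables outside $V_t\setminus\chi(t)$ in a way that agrees with $\gamma$ and satisfies all constraints not in $F_{\le t}$.

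If $\alpha$ and $\gamma$ disagree, then $R_t(\alpha)\cap O$ is empty. Otherwise, since the bag separates the two sides, this set consists of the restrictions to the bag of the models extending $\alpha\cup\gamma$. In both cases it is closed, and it is nonempty exactly if $e_t(\alpha,\gamma)=1$. By Theorem 1,
$$\sum_{\langle\alpha,c\rangle\in\tau}c\cdot e_t(\alpha,\gamma)=\sum_{T\subseteq O,\ 1\le|T|\le r}c_T\cdot\mathrm{ov}_\tau(T),$$
where coefficients not provided by the theorem are zero. Step 3 does not change the right-hand side. ∎

## 5 Runtime (Upper and Lower Bounds)

**Theorem 2.** *For instances $(F,P)$ with Taylor fibers, domain size at most $d$, and treewidth at most $k\ge1$, the projected count can be computed deterministically in time $2^{O(k^2d\log d)}\cdot\|F\|^{O(1)}$. The operations need not be given.*

*Proof.* A nice TD of width at most $2k+1$ can be computed in time $2^{O(k)}\|F\|^{O(1)}$ [18]. Then $M=2^{O(k^2d\log d)}$. After Step 3, a table has at most $M$ pairs. So Listing 1 produces at most $\max(dM,M^2)$ pairs, and each node takes time polynomial in $M$ and $\|F\|$. The product of the primes exceeds $d^{|P|}$. By Lemmas 1 and 2, TRUNC returns the projected count. ∎

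We state the lower bounds as reductions. Let $\Phi$ be a nondecreasing function. The first reduction addresses clauses in binary (cf. [14, 20]) and eliminates constants as Bulatov and Dalmau do [11].

**Theorem 3.** *Let $\Gamma$ be a language that is not Taylor. If $\mathrm{PMC}(\Gamma)$ is solvable in time $\Phi(k)\cdot\|F\|^{O(1)}$, then 3-SAT with $m$ clauses is solvable in time $\Phi(\log_2m+O(1))\cdot m^{O(1)}$.*

*Proof.* Let $\varphi$ be a 3-CNF in which $n$ variables occur. After repeating clauses, we may index them by $\{0,1\}^q$, where $1\le q\le\log_2m+1$. Let $P$ be the variables of $\varphi$, and add hidden variables $y=(y_1,\dots,y_q)$.

For each index $j$ and each literal $\ell$ of clause $j$, take the clause $(y\ne j)\vee\neg\ell$. Write it as $\lambda_1\vee\dots\vee\lambda_q\vee\neg\ell$, and split it with fresh hidden variables into
$$(\lambda_1\vee s_1),\ (\neg s_1\vee\lambda_2\vee s_2),\ \dots,\ (\neg s_q\vee\neg\ell).$$
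An assignment to $P$ extends exactly if it falsifies $\varphi$. Deleting $y$ leaves a forest, so the treewidth is at most $q+1$.

Consider the algebra on $D$ formed by all idempotent polymorphisms of $\Gamma$. As it has no cyclic operation, it has a subalgebra $B$ with a homomorphism $h$ onto an algebra on $\{0,1\}$ whose operations are projections ([3, 12]; see [25, Corollary 3]). For each Boolean relation $\rho$, the relation $h^{-1}(\rho)$ is thus closed under all idempotent polymorphisms. By [17], it is definable from $\Gamma$, equalities, and constraints $x=a$ by conjunction and existential quantification.

Replace each of our clauses by such a definition, with fresh hidden variables. The treewidth is now $q+O(1)$. The projected count $N$ equals $|B|^n$ exactly if $\varphi$ is unsatisfiable.

To remove the constants, add projection variables $z_a$ for $a\in D$. Impose $\rho(z_{a_1},\dots,z_{a_l})$ for all $\rho\in\Gamma$ and $(a_1,\dots,a_l)\in\rho$, and replace each constraint $x=a$ by $x=z_a$. For each partition of $D$, compute the projected count with the variables $z_a$ of each block set equal. Möbius inversion over partitions gives the count restricted to pairwise distinct values $z_a$. For such values, $a\mapsto z_a$ is an automorphism of $\Gamma$, so this restricted count is $|\mathrm{Aut}(\Gamma)|\cdot N$.

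Finally, remove equalities by merging variables, and project a merged variable if one of its members was projected. This preserves the count and only contracts edges. We have made $O(1)$ calls to $\mathrm{PMC}(\Gamma)$, each of polynomial size and treewidth $q+O(1)$. ∎

**Corollary 1 (Dichotomy).** *Let $\Gamma$ be a finite language over a finite domain. If $\Gamma$ is Taylor, then $\mathrm{PMC}(\Gamma)$ is solvable in time $2^{O(k^2)}\cdot\|F\|^{O(1)}$. Otherwise, it is not solvable in time $2^{2^{o(k)}}\cdot\|F\|^{O(1)}$ unless 3-SAT with $n$ variables is solvable in time $2^{n^{o(1)}}$.*

*Proof.* Combine Theorems 2 and 3, using $m=O(n^3)$. ∎

Next, we show that the square in the exponent is needed.

**Theorem 4.** *There is a Taylor language $\Gamma_5$ on five elements with the following property. If $\mathrm{PMC}(\Gamma_5)$ is solvable in time $\Phi(k)\cdot\|F\|^{O(1)}$, then #3-SAT with $n$ variables is solvable in time $\Phi(3\sqrt n+O(1))\cdot n^{O(1)}$. The same holds for PMC on Boolean instances with affine fibers.*

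In particular, for $0<\varepsilon<1$, the bound $\Phi(k)=2^{O(k^{2-\varepsilon})}$ would give time $2^{O(n^{1-\varepsilon/2})}$ for #3-SAT.

*Proof.* We begin with affine fibers. Pad a 3-CNF $\varphi$ with $m$ clauses to $q^2$ variables, where $q=\lceil\sqrt n\rceil$, and view assignments as $q\times q$ matrices over $\mathbb F_2$.

For $j=0,\dots,q$ we build an instance whose projection variables form matrices $A_1,\dots,A_m$ and vectors $u_1,\dots,u_j,v\in\mathbb F_2^q$. We require that $A_t$ satisfies clause $t$. With hidden vectors $y_1,\dots,y_{m-1}$, hidden bits $w_1,\dots,w_j$, and $y_0=y_m=0$, we also require
$$\sum_{t=1}^mA_t(y_{t-1}+y_t)+\sum_{l=1}^jw_lu_l=v.$$
Each of these $q$ equations is encoded with hidden partial sums. The constraints have the forms $s=0$, $s'=s+xy$, and $s=x$, where only $x$ is projected. All fibers are affine.

Add the terms in order of $t$, one matrix entry at a time, and then treat the $u_l$ and $v$. A bag only needs $y_{t-1}$, $y_t$, the $q$ current partial sums, the entries of $A_t$ in clause $t$, and $O(1)$ further variables. So the treewidth is at most $3q+O(1)$.

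Let $W$ be the sum of the column spaces of the matrices $A_t+A_{t+1}$. If the clause constraints hold, the fiber is nonempty exactly if $v\in W+\mathrm{span}(u_1,\dots,u_j)$. Let $N_c$ count the tuples $(A_1,\dots,A_m)$ that satisfy the clause constraints and have $\operatorname{codim}W=c$. Since $W=0$ means that all matrices are equal, $N_q$ is the number of models of $\varphi$.

The projected count of the $j$-th instance is $Z_j=2^{q(j+1)}\sum_cN_c\,h_j(c)$. Here $h_j(c)$ is the probability that a random vector of $\mathbb F_2^c$ lies in the span of $j$ other random vectors. Möbius inversion on the lattice of subspaces gives
$$h_j(c)=\sum_{U'\le U\le\mathbb F_2^c}2^{\dim U-c}\,\mu(U',U)\,2^{-j\operatorname{codim}U'}=\sum_{i=0}^ca_{c,i}\,2^{-ij},$$
with coefficients $a_{c,i}$ independent of $j$. For $\dim U=l$ we have $\mu(0,U)=(-1)^l2^{\binom l2}$, so the Gaussian binomial theorem [23] yields
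$$a_{c,c}=2^{-c}\sum_U\mu(0,U)\,2^{\dim U}=2^{-c}\prod_{l=1}^c(1-2^l)\ne0.$$
Thus $2^{-q(j+1)}Z_j$ is a polynomial in $2^{-j}$ of degree at most $q$, and its coefficient of degree $q$ is $a_{q,q}N_q$. We recover $N_q$ from $Z_0,\dots,Z_q$ by interpolation.

To obtain a language, let $D=\{0,1,0',1',\infty\}$. Define $w(x,y,z)$ as $x+y+z \bmod 2$ if all arguments lie in $\{0,1\}$, as $x$ if $x=y=z$, and as $\infty$ otherwise. This operation is cyclic.

In each of the finitely many relations used above, let hidden positions range over $\{0,1\}$ and projected positions over $\{0',1',\infty\}$. Allow a tuple if it contains $\infty$, or if it satisfies the original relation when $0',1'$ are read as $0,1$. These relations are closed under $w$: if the result contains no $\infty$, the three arguments have the same projected part, and the condition on the hidden part is affine. The relation $E=\{(0',0'),(1',0'),(\infty,0'),(\infty,\infty)\}$ is closed as well. Together these relations form $\Gamma_5$.

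Translate the $j$-th instance accordingly, and let $l=|P|+1$. For each $x\in P$, add $l$ new projection variables $x'$ with constraints $E(x,x')$. An assignment to $P$ with nonempty fiber and $i$ values $\infty$ now contributes $2^{il}$. Hence the new count modulo $2^l$ equals $Z_j$. The treewidth bound is unchanged. ∎

The limits of truncation itself need no complexity assumption.

**Observation 1.** *For minimum operations on linear orders, an identity as in Theorem 1 needs a set $T$ of size at least $\Delta+1$. For the subsets of $D^n$ closed under the idempotent polymorphisms of a language that is not Taylor, it needs one of size at least $2^n$.*

*Proof.* In the first case, all subsets of a chain with $\Delta+1$ elements are closed. In the second, $h^{-1}(\rho)$ is closed for all $\rho\subseteq\{0,1\}^n$, with $h$ as in the proof of Theorem 3. On these families, the identity expresses the OR of $\Delta+1$, respectively $2^n$, bits as a polynomial. The OR of $N$ bits has degree $N$. ∎

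## 6 Correctness of the Algorithm

It remains to prove Theorem 1. We first show that certain families of closed sets have a common element (Proposition 1). We then use these elements to show that the Möbius function vanishes on closed sets that need many generators (Proposition 2).

### Absorption

We use two known results on finite idempotent algebras. Such an algebra is *Taylor* if it has a cyclic term operation. A ternary term $\mathsf m$ *witnesses absorption* of a subalgebra $C\le X$ if $\mathsf m(x,y,z)\in C$ whenever at least two of $x,y,z\in X$ lie in $C$.

**Fact 1** ([2, Proposition 5.2] and [9, Corollary 16(2)])**.** *Every Taylor algebra has a Taylor term reduct $\mathbf A$ with a ternary term $\mathsf m$ such that the following holds. Let $\mathcal V$ be the class of homomorphic images of subalgebras of finite powers of $\mathbf A$. In every member of $\mathcal V$, each absorption witnessed by some ternary term is witnessed by $\mathsf m$.*

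**Fact 2** (Absorption Theorem, in the form of [2, Corollary 4.5])**.** *Let $X$ be Taylor, and let $R$ be a proper subdirect subalgebra of $X^2$ that is connected as a bipartite graph. Then some ternary term witnesses absorption of a nonempty proper subalgebra of $X$.*

Here *subdirect* means that the projection to each factor is onto.

Apply Fact 1 to $D_1\times\dots\times D_n$. Term operations act coordinatewise, so each $D_i$ becomes a member of $\mathcal V$, and every closed set remains a subalgebra. From now on all algebras lie in $\mathcal V$, which is closed under finite products. We count the empty set as a subalgebra.

Write $C\trianglelefteq X$, and call $C$ *absorbing*, if $\mathsf m$ witnesses absorption of the subalgebra $C$. A nonempty algebra is *absorption-free* if it has no nonempty proper absorbing subalgebra. Absorption is preserved by intersections, by restriction to subalgebras, and by images and preimages under surjective homomorphisms. Hence images of absorption-free algebras are absorption-free, and:

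> (∗) A surjective homomorphism onto an absorption-free algebra stays surjective on every nonempty absorbing subalgebra.

For $R\le X\times Y$, two elements of the projection of $R$ to $Y$ are *linked* if the bipartite graph $R$ has a walk between them. This is a congruence of that projection. A *coloring* of $X$ is a surjective homomorphism $g\colon X\to S$, where $S$ is simple, absorption-free, and has at least two elements. Every absorption-free algebra with at least two elements has a coloring, obtained from a maximal congruence.

**Lemma 3.**

(a) *Let $R'\trianglelefteq R\le X\times Y$. If two elements of the projection of $R'$ to $Y$ are linked in $R$, then they are linked in $R'$.*

(b) *If $X$ and $Y$ are absorption-free, $R\le X\times Y$ is subdirect, and all elements of $Y$ are linked, then $R=X\times Y$.*

(c) *Let $g\colon X\to S$ be a coloring, and let $h$ be a homomorphism from $X$ onto an absorption-free $Y$. Then either $(h,g)$ maps onto $Y\times S$, or $g=g'\circ h$ for a coloring $g'$ of $Y$.*

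*Proof.* (a) Let $y,y'$ be the two elements. Take a walk from $y$ to $y'$ in $R$, and closed walks of the same length at $y$ and at $y'$ in $R'$. Applying $\mathsf m$ to three such walks, two of them in $R'$, gives a walk in $R'$. Hence consecutive members of the sequence $y,\ \mathsf m(y',y,y),\ \mathsf m(y',y',y),\ y'$ are linked in $R'$.

(b) A nonempty absorbing subalgebra of $X\times Y$ meets each $\{x\}\times Y$ by (∗), and therefore contains it. So $X\times Y$ is absorption-free. The relation $\{((x,y),(x',y')):(x,y')\in R\}$ on $X\times Y$ is subdirect and connected. It is full by Facts 1 and 2.

(c) Consider the image of $(h,g)$. Linkedness on the simple algebra $S$ is either the full relation, in which case (b) applies, or equality, in which case $h$ determines $g$. ∎

### Descents

We shrink domains by two kinds of steps. This follows Zhuk's chains of strong and linear subuniverses, and Lemma 4(c) is a variant of his intersection property [25].

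**Definition 4.** A *descent* of $X$ is a sequence $X=B^0\supsetneq B^1\supsetneq\cdots$ of nonempty subalgebras. Each step is designated either as an *absorbing step*, with $B^{a+1}\trianglelefteq B^a$, or as a *color step*, with $B^{a+1}=g^{-1}(s)$ for a specified coloring $g$ of $B^a$.

Let $R\le X_1\times\dots\times X_l$ be subdirect, and fix a descent $(B_i^a)_a$ of each factor. For a vector $\mathbf a$ of indices, let $R[\mathbf a]=R\cap\prod_iB_i^{a_i}$. *Step $i$ at $\mathbf a$* leads from $\mathbf a$ to $\mathbf a+\mathbf e_i$. If it is a color step with coloring $g\colon B_i^{a_i}\to S$, we call it *effective* if $g(x_i)$ takes all values of $S$ on $R[\mathbf a]$.

**Lemma 4.**

(a) *If $R[\mathbf a]\neq\emptyset$ and a color step $i$ at $\mathbf a$ is not effective, then $g(x_i)$ is constant on $R[\mathbf a]$.*

(b) *If $R[\mathbf b]\ne\emptyset$, then all sequences of steps from $\mathbf 0$ to $\mathbf b$ have the same number of effective steps.*

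(c) *Let $\mathbf a\le\mathbf b$, where $R[\mathbf a]\neq\emptyset$ and all steps between $\mathbf a$ and $\mathbf b$ are absorbing. Suppose that for all $i,j$ some $x\in R$ has $x_i\in B_i^{b_i}$ and $x_j\in B_j^{b_j}$. Then $R[\mathbf b]\neq\emptyset$.*

*Proof.* (a) We use induction on the sum of the entries of $\mathbf a$. If $a_j=0$ for all $j\ne i$, then the step is effective by subdirectness.

Otherwise, pick $j\ne i$ with $a_j>0$, and let $W=R[\mathbf a-\mathbf e_j]$. If $g(x_i)$ is constant on $W$, we are done. So by induction we may assume that it is surjective on $W$. If step $j$ at $\mathbf a-\mathbf e_j$ is absorbing, apply (∗). If that step has a coloring $f$, then by induction $f(x_j)$ is constant or surjective on $W$. In the first case $R[\mathbf a]=W$. In the second, Lemma 3(c) shows that $g(x_i)$ is surjective or constant on each color class of $f(x_j)$.

(b) It suffices to exchange two consecutive steps $i\ne j$ that start at some $\mathbf a$. By (a) and (∗), an absorbing step does not affect whether the other step is effective. An ineffective color step leaves $R[\mathbf a]$ unchanged, and it stays ineffective after the other step.

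Finally, let both steps be effective at $\mathbf a$. By Lemma 3(c), either all pairs of colors occur on $R[\mathbf a]$, or each color determines the other. Both orders then have two effective steps, or both have one.

(c) Suppose not. Then some absorbing step $i$ at some $\mathbf a'$ has $R[\mathbf a']\ne\emptyset=R[\mathbf a'+\mathbf e_i]$, with $\mathbf a'+\mathbf e_i\le\mathbf b$. Choose a minimal $\mathbf u\le\mathbf a'+\mathbf e_i$ with $R[\mathbf u]=\emptyset$. Then $u_i=a'_i+1$. By the assumption on pairs, $\mathbf u$ has at least three nonzero entries.

Let $j\ne i$ with $u_j>0$, and suppose that the step leading to $B_j^{u_j}$ is a color step $g^{-1}(s)$. Put $W=R[\mathbf u-\mathbf e_i-\mathbf e_j]$. Since $R[\mathbf u-\mathbf e_i]\neq\emptyset$, the image of $W$ under $g(x_j)$ contains $s$. By (a), this image is absorption-free. By (∗), the value $s$ is also attained on the nonempty absorbing subalgebra $R[\mathbf u-\mathbf e_j]$ of $W$. This contradicts $R[\mathbf u]=\emptyset$.

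So the last step is absorbing in every coordinate $j$ with $u_j>0$. Take three such coordinates and, for each, a tuple of $R[\mathbf u-\mathbf e_j]$. Applying $\mathsf m$ to these tuples gives an element of $R[\mathbf u]$, a contradiction. ∎

### Runs

For a nonempty $K\le\prod_iD_i$, let $\theta_j(K)$ be the equivalence relation on $\mathrm{pr}_jK$ generated by the pairs $(x_j,x'_j)$, where $x,x'\in K$ agree on all coordinates before $j$. It is the linkedness relation between prefixes and coordinate $j$. Such pairs also underlie the signatures of Bulatov and Dalmau [10].

**Definition 5.** A *run* of a subdirect $K\le\prod_iD_i$ is a strictly decreasing sequence of nonempty boxes $B=\prod_jB_j$. It starts with $\prod_jD_j$, and $K\cap B$ is subdirect in each box $B$. Each *round* from $B$ to the next box $B'$ is of one of two kinds.

- In an *absorbing round*, $B'_j\trianglelefteq B_j$ for all $j$.
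- In a *color round*, all $B_j$ are absorption-free. The *leading coordinate* $i$ is the first with $|B_i|>1$. For some coloring $f\colon B_i\to S$ and some $s\in S$, the box $B'$ is the product of the projections of $K_s=\{x\in K\cap B:f(x_i)=s\}$.

In a color round we have $K\cap B'=K_s$. For each $j>i$, Lemma 3(c) leaves two possibilities:

- The pair $(x_j,f(x_i))$ takes all values in $B_j\times S$ on $K\cap B$. Then $B'_j=B_j$.
- The coordinate $j$ is *tied*: $f(x_i)=g(x_j)$ holds on $K\cap B$ for a coloring $g$ of $B_j$. Then $B_j'=g^{-1}(s)$, and $g$ is constant on the classes of $\theta_j(K\cap B)$.

So a run defines a descent in each coordinate.

Every run can be prolonged until its box is a single point. Indeed, if some $B_i$ has a nonempty proper absorbing subalgebra $C$, the projections of $\{x\in K\cap B:x_i\in C\}$ give an absorbing round. Otherwise a color round is available.

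**Lemma 5.** *For every box $B$ of a run of $K$, the relation $\theta_j(K\cap B)$ is the restriction of $\theta_j(K)$ to $B_j$.*

*Proof.* We check one round from $B$ to $B'$. In an absorbing round, $K\cap B'\trianglelefteq K\cap B$, and Lemma 3(a) applies to the projections on the first $j$ coordinates.

Consider a color round. For $j\le i$ the prefix is constant, so the relations before and after the round are both full. If $j>i$ is tied, a linking walk that starts in $g^{-1}(s)$ uses only tuples of $K_s$.

Now let $j>i$ be untied. For each $s\in S$, the relation $\theta^s=\theta_j(K_s)$ is an equivalence on all of $B_j$. Let
$$Z=\{(s,(y,y')):(y,y')\in\theta^s\}\qquad\text{and}\qquad E=\bigcup_s\theta^s.$$
Applying operations to linking walks of a common length shows that $Z$ is a subalgebra of $S\times B_j^2$. Hence $E$ is a subalgebra of $B_j^2$. It generates $\theta_j(K\cap B)$, because the prefix determines $f(x_i)$. It remains to show that $E\subseteq\theta^s$ for every $s$.

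Choose a chain $E\trianglerighteq\dots\trianglerighteq E'$ of nonempty subalgebras that ends with an absorption-free $E'$. All elements of $S$ are linked in $Z$, through any pair $(y,y)$. Applying (∗) and Lemma 3(a) along the chain, we see that $Z\cap(S\times E')$ is subdirect in $S\times E'$ and links all of $S$. By Lemma 3(b), $E'\subseteq\theta^s$ for every $s$.

Finally, regard $E$ as a bipartite graph between two copies of $B_j$. If $(y,y')\in E$, then $y$ and $y'$ are linked, since $(y,y)\in E$. By (∗) and Lemma 3(a) along the same chain, they are linked in $E'$. Hence $(y,y')\in\theta^s$. ∎

**Lemma 6.** *Let $K\subseteq H$ be subdirect subalgebras of $\prod_iD_i$ with $\theta_j(K)=\theta_j(H)$ for all $j$. Consider a color round from a box $B$ in a run of $K$. If $j$ is tied by $f(x_i)=g(x_j)$, then this equation also holds on $H\cap B$.*

*Proof.* Suppose not. Since $K\cap B$ projects onto $B_j$, no other function of $x_j$ can equal $f(x_i)$ on $H\cap B$. By Lemma 3(c), the pair $(x_j,f(x_i))$ takes all values on $H\cap B$.

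Prolong the run to a point, which lies in $K\subseteq H$. Let $\ell$ be the total number of color rounds. We count the effective steps of the resulting descents with respect to $H$ in two orders.

First follow the run. Start each color round with its leading coordinate, and in the given round take $j$ second. All leading steps are effective, and so is this step in $j$. Hence there are at least $\ell+1$ effective steps.

Now perform all steps in coordinate 1, then all steps in coordinate 2, and so on. Consider a step in a coordinate $j'$ that was tied by a coloring $g'$ in a round from a box $\tilde B$. When we reach this step, all earlier coordinates are fixed. So the current values of $x_{j'}$ lie in $\tilde B_{j'}$ and in one class of $\theta_{j'}(H)=\theta_{j'}(K)$. By Lemma 5, they lie in one class of $\theta_{j'}(K\cap\tilde B)$, on which $g'$ is constant. Thus only the $\ell$ leading steps can be effective. This contradicts Lemma 4(b). ∎

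### Common Elements

Encode a tuple $x$ by the real vector $([x_i=a])_{i,a}$. All these vectors lie in an affine space of dimension $\Delta$. Let $\mathrm{conv}(K)$ be the convex hull of the encodings of $K$, and let $K^\circ$ be its relative interior. The points of $K^\circ$ are the means of the probability distributions on $K$ with full support.

**Proposition 1.** *Let $\mathcal K$ be a nonempty family of nonempty subalgebras of $\prod_iD_i$ such that*

1. *the affine hull of $\mathrm{conv}(K)$ and the relations $\theta_1(K),\dots,\theta_n(K)$ are the same for all $K\in\mathcal K$;*
2. *some point $z$ lies in $K^\circ$ for all $K\in\mathcal K$; and*
3. *the graph on $\mathcal K$ that joins members comparable under inclusion is connected.*

*Then $\bigcap\mathcal K\ne\emptyset$.*

*Proof.* The affine hull determines the projections to single coordinates. After shrinking the $D_i$, all members of $\mathcal K$ are therefore subdirect. We construct one sequence of boxes that is a run of every member and ends in a single point. Let $B$ be the current box, and assume that it is not a point.

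If all $B_j$ are absorption-free, perform a color round with the same $f$ and $s$ for all members. Consider members $K\subseteq H$. A tie of $H$ is clearly a tie of $K$, and a tie of $K$ is a tie of $H$ by Lemma 6. By Condition 3, all members obtain the same next box.

So suppose that some $B_i$ is not absorption-free. We construct a common absorbing round. The argument uses Kozik's $pq$-consistency [19], which we derive from common marginals in the manner of [4].

A *pattern* is a sequence $p=(i_0,K_1,i_1,\dots,K_l,i_l)$ with $l\ge0$, members $K_h\in\mathcal K$, and coordinates $i_{h-1}\neq i_h$. It is a *loop* if $i_0=i_l=i$. For $U\subseteq D_{i_0}$, let $U+p$ be the set of last entries of sequences $a_0,\dots,a_l$ with $a_0\in U$ and $(a_{h-1},a_h)\in\mathrm{pr}_{i_{h-1},i_h}K_h$ for all $h$. Define $U+_Bp$ in the same way with $K_h\cap B$ in place of $K_h$.

*Claim A. For all loops $p,q$ and all $a\in D_i$, there is an $N\ge0$ with $a\in\{a\}+(pq)^Np$.*

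For $V\subseteq D_j$, write $z_j(V)=\sum_{b\in V}z_{j,b}$. If $V'=V+(j,K,j')$, then $[x_j\in V]\le[x_{j'}\in V']$ holds on $K$. By Condition 2, we get $z_j(V)\le z_{j'}(V')$, and equality forces $[x_j\in V]=[x_{j'}\in V']$ on $K$. The latter is a linear equation in the encoding, so by Condition 1 it then holds on every member.

Now let $U=\bigcup_{N\ge0}(\{a\}+(pq)^N)$. Since $U+pq\subseteq U$, equality holds at every step along $pq$ starting from $U$. Chaining the equations along $p$ gives $[x_i\in U]=[x_i\in U+p]$ on every member. Hence $a\in U=U+p$, which proves the claim.

A *tree instance* has variables with types in $\{1,\dots,n\}$. Each of its constraints applies a member of $\mathcal K$ to $n$ variables of types $1,\dots,n$, and its variable–constraint incidence graph is a tree. All members are subdirect, so every solution of a connected part extends to a full solution. The solution set is therefore subdirect, and its projection to two variables is described by the pattern on the path between them. The same holds for solutions within $B$, with $+_B$ in place of $+$. Every pattern occurs on a path of some tree instance.

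*Claim B. Let $C\trianglelefteq B_i$ be nonempty and proper. Mark some variables of type $i$ in a tree instance. Suppose that $C+p$ meets $C$ for every pattern $p$ between two marked variables. Then some solution within $B$ has all marked variables in $C$.*

Give each variable the descent of its type defined by the run so far. For marked variables, append the absorbing step from $B_i$ to $C$. Apply Lemma 4(c) to the solution set. Its condition holds for two marked variables by assumption. It holds for all other pairs because the solutions within $B$ are subdirect. This proves the claim.

On the nonempty proper absorbing subalgebras of $B_i$, let $C\to C'$ mean that $C'=C+_Bp$ for a loop $p$. This relation is reflexive and transitive. Choose $C$ such that $C\to C'$ always implies $C'\to C$.

We show that $C'=C+_Bp$ meets $C$ for every loop $p$. The set $C'$ is nonempty and absorbing in $B_i$, and we may assume that $C'\ne B_i$. Then $C'+_Bq=C$ for some loop $q$. By Claim A, $C+(pq)^Np$ meets $C$ for some $N$. Apply Claim B to a path with this pattern, with its two ends marked. It shows that $C+_B(pq)^Np$ meets $C$, and this set equals $C'$.

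By Claim B, every tree instance now has a solution within $B$ that puts *all* variables of type $i$ into $C$. For a variable of type $j$ in a tree instance, consider the set of its values in such solutions. This set is nonempty and absorbing in $B_j$. The family of all these sets is closed under intersection, since two tree instances can be glued at the variable. Let $B'_j$ be its least member. Then $B'_i\subseteq C$.

For $K\in\mathcal K$, take one constraint $K$ and glue to its $j$-th variable a tree instance that realizes $B'_j$, for each $j$. The value set of the $j$-th variable is then $\mathrm{pr}_j(K\cap B')$. By minimality, it equals $B'_j$. So the passage from $B$ to $B'$ is an absorbing round for every member.

The boxes decrease strictly. The final point lies in every member of $\mathcal K$. ∎

### The Möbius Function

Let $\mu$ be the Möbius function of the lattice of subalgebras of $\prod_iD_i$, and let $\mathrm{Sg}(T)$ be the subalgebra generated by $T$. The *order complex* $\mathrm{Ord}(L)$ of a poset $L$ has the chains of $L$ as simplices. We use two standard facts [7]:

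- If $L$ is the poset of nonempty proper subalgebras of a nonempty $H$, then $\mu(\emptyset,H)$ is the reduced Euler characteristic of $\mathrm{Ord}(L)$.
- Pointwise comparable order-preserving maps induce homotopic maps of order complexes.

**Proposition 2.** *If a nonempty $H\le\prod_iD_i$ is not generated by at most $3\Delta+2$ elements, then $\mu(\emptyset,H)=0$.*

*Proof.* Let $L$ be the poset of nonempty proper subalgebras of $H$. It contains all singletons of $H$. We show that $\mathrm{Ord}(L)$ is contractible.

*A rank function.* For $K\in L$, let
$$\mathrm{rk}(K)=\dim\mathrm{conv}(K)+\sum_j\bigl(|\mathrm{pr}_jK|-|\mathrm{pr}_jK/\theta_j(K)|\bigr).$$
The $j$-th summand is the number of edges in a spanning forest of $\theta_j(K)$. So every term is monotone in $K$, and $0\le\mathrm{rk}(K)\le2\Delta$. Comparable subalgebras of equal rank have the same affine hull, hence the same projections, and hence the same relations $\theta_j$.

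*Selecting elements.* In the ambient affine space of dimension $\Delta$, fix a finite hyperplane arrangement such that every $\mathrm{conv}(K)$ is an intersection of its closed half-spaces. Each $K^\circ$ is then a union of relatively open faces of the arrangement.

For a face $\sigma$, consider the graph on $\{K\in L:\sigma\subseteq K^\circ\}$ that joins comparable subalgebras of equal rank. Each component satisfies the conditions of Proposition 1. Choose one common element for each component, and write $c(K,\sigma)\in K$ for the element chosen for the component of $K$.

*A subdivision.* Pick $z(K)\in K^\circ$ for each $K\in L$, and extend $z$ affinely over the simplices of $\mathrm{Ord}(L)$. If an open simplex $\tau$ has largest vertex $K$, then $z(\tau)\subseteq K^\circ$. The nonempty sets $\kappa=\tau\cap z^{-1}(\sigma)$ are the open cells of a polyhedral subdivision of $\mathrm{Ord}(L)$. For such a cell, put $K(\kappa)=K$, $\sigma(\kappa)=\sigma$, and $c(\kappa)=c(K,\sigma)$.

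If $\kappa$ is a face of $\kappa'$, then $K(\kappa)\subseteq K(\kappa')$ and $\sigma(\kappa)$ is a face of $\sigma(\kappa')$. Therefore the integer
$$\mathrm{rk}(K(\kappa))+\dim\sigma(\kappa)\in\{0,\dots,3\Delta\}$$
does not decrease from $\kappa$ to $\kappa'$. If it stays the same, then the two faces of the arrangement coincide and the two subalgebras lie in one component, so $c(\kappa)=c(\kappa')$. Consequently, for every chain $\omega$ of cells, the set $c(\omega)=\{c(\kappa):\kappa\in\omega\}$ has at most $3\Delta+1$ elements. It is contained in $K(\max\omega)$.

*The contraction.* Let $\Omega$ be the poset of nonempty chains of cells, ordered by inclusion. Then $\mathrm{Ord}(\Omega)$ is the second barycentric subdivision of our cell complex, so it has the same underlying space as $\mathrm{Ord}(L)$. Fix $a\in H$, and consider the four order-preserving functions of $\omega$ in
$$K(\max\omega)\ \supseteq\ \mathrm{Sg}(c(\omega))\ \subseteq\ \mathrm{Sg}(c(\omega)\cup\{a\})\ \supseteq\ \{a\}.$$
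All four map $\Omega$ into $L$, because $H$ is not generated by at most $3\Delta+2$ elements. Hence the first is homotopic to a constant map.

The first map is also homotopic to the identity. Indeed, each simplex of $\mathrm{Ord}(\Omega)$ lies in a closed simplex of $\mathrm{Ord}(L)$, and its vertices are mapped to vertices of that closed simplex. So the straight-line homotopy stays inside $\mathrm{Ord}(L)$. Thus $\mathrm{Ord}(L)$ is contractible, and its reduced Euler characteristic is zero. ∎

*Proof of Theorem 1.* By Proposition 2, every nonempty subalgebra $H$ with $\mu(\emptyset,H)\neq0$ has a generating set $T_H$ with $1\le|T_H|\le3\Delta+2$. Put $c_{T_H}=-\mu(\emptyset,H)$, and put $c_T=0$ for all other sets $T$.

Let $Q$ be closed. Then $H\subseteq Q$ is equivalent to $T_H\subseteq Q$. The defining identity of the Möbius function gives
$$[Q\ne\emptyset]=-\sum_{\emptyset\ne H\le Q}\mu(\emptyset,H)=\sum_{T\subseteq Q}c_T.\qquad∎$$

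This also completes the proofs of Lemma 2, Theorem 2, and Corollary 1.

## 7 Conclusions

For instances with Taylor fibers, overlap counts of $O(kd)$ rows carry all the information needed for exact projected counting. For a fixed domain size, this lowers the dependence on treewidth from double exponential to $2^{O(k^2)}$. Among finite constraint languages, exactly the Taylor languages avoid the double exponential, unless 3-SAT is solvable in time $2^{n^{o(1)}}$.

Two questions remain. First, Theorem 4 concerns one language, and some Taylor languages admit smaller exponents, so it would be useful to determine the best exponent for each language. Second, TRUNC relies on the closure assumption without testing it. A version that certifies its answer on arbitrary inputs would let a solver try small truncation orders first.
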